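# How Deep Must the Leader Look? Tight Regret Bounds for Follow the Regret in Leadership Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the Regret (FR) is an algorithm of Bisi et al. (2017) for a leader who faces one of $K$ known behavioural profiles. In each of $N$ rounds it plans $h$ rounds ahead and executes the first step of the plan. Its regret was left open. We show that, for $K\ge3$ and $N\ge Kh$, its worst-case regret is $\Theta(N\min\{1,\sqrt{K/h}\})$. The lower bound holds with two targets, on lists of profiles for which greedy play has bounded regret.

We then fix a list with unique best responses and a full-support condition, and prove a dichotomy. If the list contains a *decoy*, that is, a profile whose best response is wrong for another profile but does not tell the two apart, then the largest regret over the list is $\Theta(N/h+\ln h)$ for every $h\le N$. Otherwise it is bounded once $h$ is large enough. On such a list with a decoy, logarithmic regret therefore requires depth $\Omega(N/\ln N)$, and this depth suffices.

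## 1 INTRODUCTION

A leader who commits repeatedly against a follower of unknown behaviour uses each commitment for two purposes. It determines her present loss, and it determines what she learns. Bayesian dynamic programming balances the two exactly, but it is expensive. The usual remedy is to plan a few rounds ahead, act, and plan again.

Bisi et al. (2017) apply this remedy to security games in which the attacker belongs to a known finite list. They propose two algorithms. *Follow the Belief* (FB) best-responds to the most likely profile, and they prove that it has constant regret under a separation hypothesis. *Follow the Regret* (FR) performs backward induction to depth $h$. The two perform similarly in their experiments, and they leave a regret bound for FR as future work. Since FR values information and FB does not, one may hope that moderate depth removes the need for separation. We determine how much depth achieves.

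**Original contributions** We prove lower bounds for FR and match them with upper bounds.

- For $K\ge3$ and $N\ge Kh$, the worst-case regret is $\Theta(N\min\{1,\sqrt{K/h}\})$. For the regret averaged over the list, this rate holds whenever $N\ge\max\{h,2\}$. Three quantal response attackers already force $\Omega(N/\sqrt h)$.
- On a fixed regular list (Definition 3), the largest regret is $\Theta(N/h+\ln h)$ for $h\le N$ if there is a decoy. Otherwise it is bounded for large $h$. At any large fixed depth, FR has linear regret against exactly those profiles that have a decoy.
- If every candidate commitment separates the true profile from all the others, FR has constant regret at every depth, with logarithmic dependence on $K$.

## 2 RELATED WORKS

An optimal Bayesian agent who discounts the future may stop learning too early (Rothschild, 1974; Aghion et al., 1991; Brezzi and Lai, 2000). Harrison et al. (2012) show that the myopic Bayesian policy, which is the case $h=1$, can be trapped when pricing under two hypotheses. Incomplete learning itself is thus well known. Our subject is its order in $h$, $K$ and $N$ for undiscounted replanning. Classical error bounds for rolling horizons (Alden and Smith, 1992) rely on discounting or ergodicity, and neither is available here.

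The closest work is Slivkins et al. (2025), from whom we take the term *decoy*. They show that greedy play on a finite model class can fail exactly when the true model has a decoy. We show that the same criterion governs planning at every large fixed depth, and we determine the rate at which depth reduces the damage. Such indistinguishable alternatives also force logarithmic regret on unrestricted policies (Agrawal et al., 1989; Graves and Lai, 1997). Our $\ln h$ lower bound is that classical fact, and the term $N/h$ is the new one.

We borrow three further ideas. Our first construction adapts the hidden good arm of Auer et al. (2002b). Our second adapts the uninformative price of Broder and Rusmevichientong (2012). We bound posterior variances by information gain as in Russo and Van Roy (2016). We know of no earlier regret analysis of FR for general $h$.

## 3 PROBLEM FORMULATION

There are $M$ targets with values $v_m\in(0,1]$. In round $n$ the defender commits to a distribution $\sigma_n$ over the targets and then observes which target is attacked. A profile $A_k$ attacks $m$ with probability $q_k(m\mid\sigma)$, so the expected loss is
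$$\ell_k(\sigma)=\sum_m q_k(m\mid\sigma)\,v_m\,(1-\sigma(m)).$$
The defender knows a list $A_1,\dots,A_K$ and a minimiser $\sigma_k^*$ of each $\ell_k$. She does not know the index $k^*$ of the true profile. Put
$$\mathcal S=\{\sigma_1^*,\dots,\sigma_K^*\},\qquad L_k=\ell_k(\sigma_k^*),\qquad \Delta_k(\sigma)=\ell_k(\sigma)-L_k.$$
The pseudo-regret against $A_k$ is $R_N^k=\mathbb E_k\sum_{n\le N}\Delta_k(\sigma_n)$. We write $\bar R_N$ for its average over $k$ and $R_N^{\max}$ for its maximum.

For a belief $b$, let $r(b,\sigma)=\sum_kb_k\Delta_k(\sigma)$. Set $V_0=0$ and
$$V_t(b)=\min_{\sigma\in\mathcal S}\big\{r(b,\sigma)+\mathbb E\,V_{t-1}(b')\big\},\tag{1}$$
where $b'$ is the posterior after one attack under $\sigma$. Thus $V_t(b)$ is the least $b$-averaged regret of a $t$-round plan with commitments in $\mathcal S$.

**Definition 1.** *FR($h$) starts from the uniform belief $b_1$ and updates it by Bayes' rule. In round $n$ it plays a minimiser of (1) with $t=h$ and $b=b_n$. Ties are broken by a fixed order on $\mathcal S$.*

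This is Algorithms 2 and 3 of Bisi et al. with $h_{\max}=h$. Appendix A.1 also covers the variant that shortens its plans near round $N$.

**Definition 2.** *A commitment $\sigma$ separates $A_i$ and $A_j$ if $q_i(\cdot\mid\sigma)\ne q_j(\cdot\mid\sigma)$. Profile $A_j$ is a decoy for $A_k$ if $\sigma_j^*$ does not separate them and $\Delta_k(\sigma_j^*)>0$. The set of such $k$ is denoted by $C_j$.*

**Definition 3.** *A list is regular if:*

- *(R1) for each $k$, the only $\sigma\in\mathcal S$ with $\Delta_k(\sigma)=0$ is $\sigma_k^*$;*
- *(R2) every profile that has a decoy attacks every target with positive probability under every $\sigma\in\mathcal S$.*

Let $H_{ij}(\sigma)=1-\sum_m\sqrt{q_i(m\mid\sigma)q_j(m\mid\sigma)}$. Let $\Delta$ and $\eta$ be the smallest positive values of $\Delta_k(\sigma)$ and $H_{ij}(\sigma)$ over all indices and all $\sigma\in\mathcal S$. Either is set to 1 if there is no positive value.

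## 4 ANALYSED ATTACKER PROFILES

Both of our constructions use two targets.

### 4.1 ATTACKERS WITH A WEAK SPOT

Fix $K\ge3$ and $h\ge1$. Let $v=(1,1)$ and
$$\varepsilon=\tfrac1{256}\min\{1,\sqrt{(K-1)/h}\}.$$
Write commitments as $\big(\frac{1+s}2,\frac{1-s}2\big)$ with $s\in[-1,1]$, and put $s_j=\frac12+\frac j{2K}$ for $j=1,\dots,K-1$.

For $k<K$, let $f_k$ vanish on $[-1,\frac12]$ and at $1$. Set $f_k(s_k)=\varepsilon$ and $f_k(s_j)=-8\varepsilon$ for $j\ne k$, and interpolate linearly. Profile $A_k$ attacks target 1 with probability $\frac12+f_k(s)/s$, read as $\frac12$ when $s\le\frac12$. This probability lies in $[\frac7{16},\frac9{16}]$. The loss is $\frac12-f_k(s)$, so the best response is $s_k$.

Profile $A_K$ always attacks target 1, and its best response is $s=1$. Each best response separates its own profile from all the others, so the list has no decoy.

### 4.2 SUQR AND STOCHASTIC ATTACKERS

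A subjective utility quantal response (SUQR) attacker has $q(m\mid\sigma)\propto e^{-\alpha\sigma(m)+\beta v_m}$ (Nguyen et al., 2013). Take $v=(1,\frac12)$, and let $Q_\xi$ be the profile with $\alpha=\beta=4+\xi$. Under the commitment $(\frac34+t,\frac14-t)$ it attacks target 1 with probability $p=1/(1+e^{2\alpha t})$. The loss is
$$\tfrac5{16}-\tfrac t4+\big(\tfrac1{16}+\tfrac{3t}4\big)\tanh(\alpha t).\tag{2}$$
For $\xi=0$ and $z=8t$, this equals $\frac5{16}+\frac p{16}\big(e^z(1+z)-1-2z\big)$. The bracket is positive for $z\ne0$, because $e^z(1+z)\ge(1+z)^2$ when $z\ge-1$ and $e^z(1+z)>1+z$ when $z<-1$. Hence $t=0$ is the unique best response to $Q_0$.

Now consider the stochastic attacker who always attacks uniformly. It agrees with $Q_0$ at $t=0$, but its own best response $(1,0)$ loses $\frac14<\frac5{16}$. These two profiles therefore form a regular list with a decoy. This remains true if the Stackelberg attacker is added.

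## 5 BOUNDING THE REGRET

All proofs are in Appendix A.

### 5.1 WORST-CASE LISTS

**Theorem 1** (FR pseudo-regret lower bound)**.** *Let $h\ge1$ and $N\ge2$.*

*(a) For $K\ge3$, on the list of Section 4.1, FR($h$) has*
$$\bar R_N\ge\tfrac1{2500}\,N\min\{1,\sqrt{K/h}\},$$
*whereas the regret of FB is bounded in $N$.*

*(b) There are absolute constants $c,c'>0$ such that, on the list $\{Q_{-\xi},Q_0,Q_\xi\}$ with $\xi=c\,h^{-1/4}$, FR($h$) has $\bar R_N\ge c'N/\sqrt h$.*

In part (a), FR keeps playing the best response to a profile that it has already ruled out. That commitment hedges well among the remaining profiles, and no experiment repays its cost within $h$ rounds.

**Theorem 2** (FR pseudo-regret upper bound)**.** *On every list, FR($h$) satisfies:*

*(a) $\bar R_N\le98\,N\sqrt{K/h}$ if $N\ge h$;*

*(b) $R_N^{\max}\le404\,N\sqrt{K/h}$ if $N\ge Kh$;*

*(c) $R_N^{\max}\le\dfrac{32KN}{h\Delta}+\dfrac{K^2(64\ln h+44)}{\Delta}$ for all $N$.*

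Regret never exceeds $N$, so parts (a) and (b) match Theorem 1(a) up to absolute constants. Deriving (b) directly from (a) would lose a factor $K$. We avoid this by showing that an optimal plan cannot sacrifice one profile for long, since a sequential test of that profile is cheap under all the others.

### 5.2 FIXED LISTS

The lists in Theorem 1 depend on $h$. We now keep the list fixed.

**Theorem 3** (FR pseudo-regret dichotomy)**.** *For every regular list there are positive constants $c,C,h_0$, depending only on the instance, with the following properties.*

*(a) If the list has no decoy, then $R_N^{\max}\le C$ for all $h\ge h_0$ and all $N$.*

*(b) If the list has a decoy, then for all $1\le h\le N$,*
$$c\Big(\frac Nh+\ln h\Big)\le\bar R_N\le R_N^{\max}\le C\Big(\frac Nh+\ln h\Big).$$

By Theorem 1(a), the threshold $h_0$ cannot be removed. The difficult part is the lower bound $N/h$. Exploration aimed at one decoy may incidentally dispose of another, so the proof has to follow all the decoys together.

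**Theorem 4** (Profiles on which FR fails)**.** *Fix a regular list and a depth $h>K(196K/\Delta)^2$. As $N\to\infty$, we have $R_N^k=\Omega(N)$ if $A_k$ has a decoy, and $R_N^k=o(N)$ otherwise.*

The last result concerns the separated case, in which Bisi et al. analyse FB. It does not require regularity.

**Theorem 5** (FR pseudo-regret under separation)**.** *Suppose that $H_{ik}(\sigma)\ge\eta_*>0$ for all $i\ne k$ and all $\sigma\in\mathcal S$. Then, for all $h$ and $N$,*
$$R_N^k\le\frac{2+\ln(2K^2/\eta_*)}{\eta_*}.$$

### 5.3 COMPUTATIONAL COMPLEXITY

Bandit algorithms over $\mathcal S$ achieve regret $O(\sqrt{KN})$ in the worst case and $O(\ln N)$ on a fixed list. For fixed $K\ge3$, FR needs depth $\Omega(N)$ to match the first guarantee. On a regular list with a decoy, it needs depth $\Omega(N/\ln N)$ to match the second.

The recursion of Bisi et al. branches $KM^2$ ways at each level. With that implementation, time polynomial in $N$ allows only $h=O(\ln N)$. The regret is then $\Omega(N/\sqrt{\ln N})$ in the worst case, and $\Omega(N/\ln N)$ on the fixed two-profile list of Section 4.2.

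## 6 CONCLUSIONS AND FUTURE RESEARCH

FR has constant regret under separation, but no fixed depth can replace that hypothesis. As the depth grows, its long-run regret per round decays as $h^{-1/2}$ in the worst case, and as $h^{-1}$ on each regular list with a decoy.

Three questions remain. We have not determined the dependence of the worst-case $R_N^{\max}$ on $K$ when $h\le N<Kh$. The factor $\sqrt K$ in Theorem 1 uses profiles outside the stochastic, Stackelberg and SUQR families, and it may be smaller within them. Finally, our constant $c$ in Theorem 3 is very small, and its true dependence on the list is open.

## References

Aghion, P., Bolton, P., Harris, C., and Jullien, B. (1991). Optimal learning by experimentation. *Review of Economic Studies*, 58.

Agrawal, R., Teneketzis, D., and Anantharam, V. (1989). Asymptotically efficient adaptive allocation schemes for controlled Markov chains: Finite parameter space. *IEEE Transactions on Automatic Control*, 34.

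Alden, J. M. and Smith, R. L. (1992). Rolling horizon procedures in nonhomogeneous Markov decision processes. *Operations Research*, 40.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002a). Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002b). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.

Bisi, L., De Nittis, G., Trovò, F., Restelli, M., and Gatti, N. (2017). Regret minimization algorithms for the follower's behaviour identification in leadership games. In *UAI*.

Brezzi, M. and Lai, T. L. (2000). Incomplete learning from endogenous data in dynamic allocation. *Econometrica*, 68.

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60.

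Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35.

Harrison, J. M., Keskin, N. B., and Zeevi, A. (2012). Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58.

Nguyen, T., Yang, R., Azaria, A., Kraus, S., and Tambe, M. (2013). Analyzing the effectiveness of adversary modeling in security games. In *AAAI*.

Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

Slivkins, A., Xu, Y., and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010.

## APPENDIX A: PROOFS

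### A.1 PRELIMINARIES

FR($h$) does not depend on $N$, so we let it run forever. The symbols $\mathbb P$ and $\mathbb E$ refer to $k^*$ drawn from the prior, which is uniform unless stated otherwise. Thus $\bar R_N=\sum_{n\le N}\mathbb E\,r(b_n,\sigma_n)$.

A history $x_n$ lists the earlier commitments and attacks, together with $\sigma_n$. Its probability under $A_k$ is $\Lambda_k(x_n)$. For any function $Y$ of $x_n$,
$$\mathbb E_kY=K\,\mathbb E[b_{n,k}Y].\tag{3}$$

Ville's inequality says that a nonnegative supermartingale started at $z$ reaches $z'$ with probability at most $z/z'$. Under $\mathbb P_j$, each ratio $b_{n,i}/b_{n,j}$ is such a supermartingale. Summing these ratios over $i$ gives
$$\mathbb P_j\big(\inf_nb_{n,j}<y\big)\le Ky.\tag{4}$$

Viewing $\mathcal S$ as a set of at most $K$ arms with losses in $[0,1]$, the regret bounds for MOSS (Audibert and Bubeck, 2009) and UCB1 (Auer et al., 2002a) give, for every $b$,
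$$V_{h-1}(b)\le V_h(b)\le\min\{49\sqrt{Kh},\ 8K\ln h/\Delta+5K\}.\tag{5}$$

**Lemma 1.** *We have $V_h-V_{h-1}\le V_h/h$. Under FR($h$), the variables $G_n=V_{h-1}(b_n)-\mathbb E[V_{h-1}(b_{n+1})\mid x_n]$ satisfy*
$$G_n\ge0,\qquad\sum_n\mathbb EG_n\le V_{h-1}(b_1),\qquad r(b_n,\sigma_n)\le V_h(b_n)/h+G_n.$$

*Proof.* The first claim is trivial for $h=1$. For $h\ge2$, follow an optimal $(h-1)$-round plan and then repeat the commitment of a uniformly chosen earlier round. This gives $V_h\le\frac h{h-1}V_{h-1}$, which is the claim.

The function $V_{h-1}$ is concave, being a minimum of linear functions, and $b_n$ is a martingale. Hence $G_n\ge0$. The sum of the expectations telescopes. Finally, (1) gives $r(b_n,\sigma_n)=V_h(b_n)-V_{h-1}(b_n)+G_n$. ∎

Let $j_n$ be a most likely profile under $b_n$. Call round $n$ *greedy* if $\sigma_n=\sigma^*_{j_n}$. Put $B=K/\eta$.

**Lemma 2.** *For every policy with commitments in $\mathcal S$ and every prior $b$:*

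*(a) $\sum_n\sum_{x_n}\sqrt{\Lambda_i\Lambda_j}\,H_{ij}(\sigma_n)\le1$ for all $i,j$;*

*(b) the expected number of rounds in which $\sigma_n$ separates $j_n$ from $k^*$ is at most $B$;*

*(c) the expected number of rounds in which $\sigma_n$ separates two profiles of belief at least $y$ is at most $B/y$.*

*Proof.* Let $S_n=\sum_{x_n}\sqrt{\Lambda_i\Lambda_j}$. The $n$th term in (a) equals $S_n-S_{n+1}$, and $S_1=1$.

For (b), if $j_n=j$ then $b_k\Lambda_k\le\sqrt{b_jb_k\Lambda_j\Lambda_k}$. For (c), if $b_{n,j},b_{n,k}\ge y$ then $y\,\mathbb P(x_n)\le\sqrt{b_jb_k\Lambda_j\Lambda_k}$. In both cases, sum over the separating rounds using (a), and then use $\sum_{j,k}\sqrt{b_jb_k}\le K$. ∎

In a greedy round with positive regret, either $\sigma_n$ separates $j_n$ from $k^*$, or $j_n$ is a decoy for $k^*$. So if no profile in the support of $b$ is a decoy for another, FB has $b$-averaged regret at most $B$. For such $b$,
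$$V_t(b)\le B\quad\text{for all }t.\tag{6}$$

*The shortened variant.* Suppose that FR uses depth $\min\{h,N-n+1\}$ in round $n$. It then agrees with Definition 1 for $N-h+1$ rounds. Its average regret in the remaining rounds is at most $V_{h-1}(b_1)$, by concavity. The upper bounds of Theorems 2 and 3 therefore keep their order, and the lower bounds of Theorems 1 and 3 keep theirs for $N\ge2h$. Theorems 4 and 5 are unaffected.

### A.2 PROOF OF THEOREM 1

**Lemma 3.** *Let $w$ be a positive multiple of a belief $b$, and let $j$ range over its support. Let $\sigma^0\in\mathcal S$. Let $\bar q$ be a response function of full support with $q_j(\cdot\mid\sigma^0)=\bar q(\cdot\mid\sigma^0)$ for all $j$. Put $d_j(\sigma)=\ell_j(\sigma)-\ell_j(\sigma^0)$. Suppose that every $\sigma\in\mathcal S\setminus\{\sigma^0\}$ satisfies*
$$\sum_jw_j\big(d_j(\sigma)-\tfrac14|d_j(\sigma)|\big)\ge a,\qquad\max_jw_j|d_j(\sigma)|\le D,\qquad\sum_j\mathrm{KL}\big(\bar q(\cdot\mid\sigma)\,\|\,q_j(\cdot\mid\sigma)\big)\le\kappa.$$
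*If $5hD\kappa<a$, then FR($h$) plays $\sigma^0$ forever once its belief is $b$.*

*Proof.* Take an $h$-round plan that does not start with $\sigma^0$, and let $T\ge1$ count its commitments other than $\sigma^0$. Write $\bar{\mathbb E}$ for expectation under $\bar q$. Let $\lambda_{j,n}$ be the likelihood ratio of $A_j$ to $\bar q$ at $x_n$. Squared Hellinger distance is at most KL divergence, so the chain rule gives
$$\sum_j\bar{\mathbb E}\big(\sqrt{\lambda_{j,n}}-1\big)^2\le\kappa\,\bar{\mathbb E}T.$$
With $y=\sqrt\lambda-1$ we have $|\lambda-1|\le2|y|+y^2\le\frac14+5y^2$. Hence the $w$-weighted loss of the plan exceeds that of always playing $\sigma^0$ by
$$\sum_{n\le h}\bar{\mathbb E}\sum_jw_j\lambda_{j,n}d_j(\sigma_n)\ge(a-5hD\kappa)\,\bar{\mathbb E}T>0.$$
Every optimal plan therefore starts with $\sigma^0$, which leaves the belief unchanged. ∎

**Part (a).** Let the true profile be $A_k$ with $k<K$. With probability at least $\frac7{16}$, target 2 is attacked in round 1. This eliminates $A_K$. The other beliefs are then proportional to weights in $[\frac12,1]$.

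Apply Lemma 3 with $\sigma^0$ given by $s=1$. Let $\bar q$ attack target 1 with probability $\frac12$ at $s=1$, and with probability $\frac12-8\varepsilon/s_i$ at $s_i$. At $s_i$ we have $d_i=-\varepsilon$ and $d_j=8\varepsilon$ for $j\ne i$. Only $A_i$ differs from $\bar q$ there, and by at most $18\varepsilon$. Since $3(K-2)-\frac54\ge\frac78(K-1)$ and $\mathrm{KL}\le\chi^2$, we may take
$$a=\tfrac78(K-1)\varepsilon,\qquad D=8\varepsilon,\qquad\kappa=1400\varepsilon^2.$$
As $h\varepsilon^2\le(K-1)/65536$, we get $5hD\kappa=56000h\varepsilon^3<a$.

Thus $R_N^k\ge\frac7{16}(N-1)\varepsilon$ for every $k<K$. The stated bound follows from $N-1\ge N/2$ and $K-1\ge2K/3$. The list has no decoy, so FB has regret at most $KB$ against each profile.

**Part (b).** Expression (2) equals
$$\tfrac5{16}+\tfrac{\xi t}{16}+3t^2+O(|\xi|t^2+|t|^3).$$
For $\xi=0$ it has a unique and nondegenerate minimum at $t=0$. By compactness and the implicit function theorem, for small $|\xi|$ its unique minimiser is $t_\xi=-\xi/96+O(\xi^2)$.

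Put $u=\xi^2/3072$. Moving from $t=0$ to $t_\xi$ changes the losses against $Q_\xi,Q_0,Q_{-\xi}$ by $-u,u,3u$ respectively, up to $O(|\xi|^3)$. The same holds with $\xi$ replaced by $-\xi$. The three responses coincide at $t=0$ and differ by $O(\xi^2)$ at $t_{\pm\xi}$.

Apply Lemma 3 with $w_j=1$ and with $\bar q$ the response of $Q_0$. We may take $a=u$, $D=4u$ and $\kappa=O(\xi^4)$. The condition $5hD\kappa<a$ holds for $\xi=c\,h^{-1/4}$ with $c$ small. FR then plays $t=0$ from the first round on, and has regret at least $Nu/2$ against $Q_{\pm\xi}$. ∎

### A.3 PROOF OF THEOREM 2

Part (a) follows by summing Lemma 1 over $n$ and applying (5).

For the other parts, let $\bar\ell_n$ and $W_n$ be the mean and the variance of $\ell_j(\sigma_n)$ when $j$ is drawn from $b_n$. By Pinsker's inequality, $2W_n$ is at most the mutual information between $k^*$ and the attack in round $n$, given $x_n$. The chain rule then gives
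$$\sum_n\mathbb EW_n\le\tfrac12\ln K.\tag{7}$$

**Lemma 4.** *If $g=\Delta_k(\sigma_n)>0$, then $b_{n,k}\,g\le8G_n+(32/h+8W_n)/g$.*

*Proof.* We drop the index $n$. If $\ell_k(\sigma)-\bar\ell\ge g/2$, then $W\ge b_kg^2/4$ and the claim holds. Otherwise put $\epsilon=g/2$ and $\mu=L_k+\epsilon/2$, so that $\mu\le\bar\ell-\epsilon/2$.

Consider the following $h$-round plan. Play $\sigma_k^*$, and record $X_t=v_m(1-\sigma_k^*(m))$ when target $m$ is attacked at step $t$. Let $S_t=\sum_{i\le t}(X_i-\mu)$. Let $\tau$ be the first step with $S_t\ge1/\epsilon$, capped at $h$. After step $\tau$, play $\sigma$.

Under $A_j$, the loss of this plan exceeds that of always playing $\sigma$ by
$$\mathbb E_jS_\tau+(\mu-\ell_j(\sigma))\,\mathbb E_j\tau.$$
Since $y-\epsilon/2\le y^2/(2\epsilon)$ for all $y$, the second term is at most $h(\bar\ell-\ell_j(\sigma))^2/(2\epsilon)$. The first term is at most $1/\epsilon+1\le2/\epsilon$.

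For $j=k$ the first term is smaller. By Hoeffding's lemma, $e^{4\epsilon S_t}$ is a supermartingale under $A_k$, so $\mathbb E_k\tau\ge(1-e^{-4})h\ge h/2$. Wald's identity gives $\mathbb E_kS_\tau\le-\epsilon h/4$.

Averaging over $b$, we obtain
$$\frac{V_h(b)}h-r(b,\sigma)\le\frac2{h\epsilon}-\frac{b_k\epsilon}4+\frac W{2\epsilon}.$$
The left side is at least $-G$ by Lemma 1. Substituting $\epsilon=g/2$ proves the claim. ∎

Fix $y>0$ and apply Lemma 4 to the rounds with $\Delta_k(\sigma_n)\ge y$. By (3), (7) and Lemma 1,
$$R_N^k\le Ny+8K\,V_{h-1}(b_1)+\frac{K(32N/h+4\ln K)}y.$$
If $N\ge Kh$, then $\ln K\le N/h$ and $K\sqrt{Kh}\le N\sqrt{K/h}$. Taking $y=6\sqrt{K/h}$ and using (5) gives (b), with constant $12+392$.

For $y=\Delta$ the term $Ny$ can be dropped, because smaller gaps are zero. The second bound in (5) then gives (c). ∎

### A.4 POSTPONING AN OPTIMAL PLAN, AND PROOF OF THEOREM 5

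Let $\pi$ be a deterministic $h$-round plan, $I$ a nonempty set of profiles, and $F\ge K$. While $\pi$ runs, an *alarm* rings at the first history where $\Lambda_i>F\max_{j\in I}\Lambda_j$ for some $i\notin I$. Let $U_i$ be the expected regret under $A_i$ before the alarm. Write $R^i(\pi)$ for the regret of the whole plan.

**Lemma 5.** *If $\pi^*$ is an optimal $h$-round plan at $b$, then*
$$(1-K/F)\sum_{j\in I}b_jR^j(\pi^*)\le\sum_ib_iU_i.$$

*Proof.* The histories at which the alarm first rings are disjoint events, and on each of them $\Lambda_j\le\sum_i\Lambda_i/F$ for $j\in I$. Hence $\mathbb P_j(\text{alarm})\le K/F$ for $j\in I$.

Follow $\pi$ until the alarm. Then discard the observations and run $\pi^*$ from its beginning for the remaining rounds. Under $A_i$ this plan has regret at most $U_i+\mathbb P_i(\text{alarm})R^i(\pi^*)$. Its $b$-averaged regret is at least that of $\pi^*$, and rearranging gives the claim. ∎

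**Proof of Theorem 5.** Take $I=\{k\}$ and $F=2K$, and let $\pi$ always play $\sigma_k^*$. Then $U_k=0$. Before the alarm we have $\Lambda_i\le\sqrt{F\Lambda_i\Lambda_k}$, so Lemma 2(a) gives $U_i\le\sqrt{2K}/\eta_*$.

The commitment $\sigma_n$ begins an optimal plan at $b_n$, so Lemma 5 yields
$$\Delta_k(\sigma_n)\le\frac{2\sqrt{2K}}{\eta_*}\sum_{i\ne k}\frac{b_{n,i}}{b_{n,k}}.$$
Now $\Delta_k\le\sqrt{\Delta_k}$ and $\mathbb E_k\sqrt{b_{n,i}/b_{n,k}}\le(1-\eta_*)^{n-1}$. Therefore
$$\mathbb E_k\Delta_k(\sigma_n)\le\min\{1,\ (2K^2/\eta_*)(1-\eta_*)^{n-1}\}.$$
Summing over $n$ proves the theorem. ∎

The next lemma limits the reasons for which FR can depart from greedy play. Either it is separating two plausible profiles, or some plausible profile may be a decoy for alternatives of total belief at least of order $1/h$.

**Lemma 6.** *For a regular list there are $\gamma\in(0,1/K]$, $\theta\in(0,1)$ and $h_1$ such that, for $h\ge h_1$, round $n$ of FR($h$) is greedy whenever both of the following hold:*

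*(i) $\sigma_n$ separates no two profiles of belief at least $\gamma$;*

*(ii) every $j$ with $b_{n,j}\ge\gamma$ has $b_n(C_j)\le\theta/h$.*

*Proof.* Set
$$F=\frac{8K^2B}\Delta,\qquad\zeta=\frac{\Delta^2}{16K^2FB},\qquad\gamma=\frac{\zeta^K}K,\qquad\theta=\frac\Delta{8K^2},$$
and take $h_1>\max\{8KB/\Delta,\ \theta/\gamma\}$.

Write $b=b_n$ and sort the beliefs in decreasing order, with $j_n$ first. Let $I$ be the initial segment that ends just before the first belief smaller than $\zeta$ times its predecessor. If there is no such belief, let $I$ contain all profiles. Then $b_j\ge\gamma$ for $j\in I$, and $b_i\le\zeta b_j$ for $i\notin I$ and $j\in I$.

Put $C_I=\bigcup_{j\in I}C_j$. By (ii), $C_I$ is disjoint from $I$ and $b(C_I)\le K\theta/h$. Let $w$ be $b$ conditioned on $I$, and let $\pi$ be an optimal $h$-round plan at $w$. By (6), $V_h(w)\le B$.

We bound the right side of Lemma 5. The profiles in $I$ contribute at most $b(I)V_h(w)$, and those in $C_I$ contribute at most $K\theta$.

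Now take $i\notin I\cup C_I$, and consider a history before the alarm whose commitment is suboptimal for $i$. Some $j\in I$ has $\Lambda_i\le F\Lambda_j$ there. If the commitment is suboptimal for $j$, we use this bound directly. Otherwise the commitment is $\sigma_j^*$ by (R1), and it separates $i$ from $j$ because $i\notin C_j$. In that case we use $\Lambda_i\le\sqrt{F\Lambda_i\Lambda_j}$ and Lemma 2(a). Summing over histories,
$$b_iU_i\le b_i\sum_{j\in I}\Big(\frac{F\,R^j(\pi)}\Delta+\frac{\sqrt F}\eta\Big)\le\zeta F\Big(\frac B\Delta+\frac1\eta\Big)\le\frac{2\zeta FB}\Delta.$$

Let $\pi^*$ be an optimal plan at $b$ that starts with $\sigma_n$, and put $Y=\sum_{j\in I}b_j\Delta_j(\sigma_n)$. By (i), the first observation carries no information within $I$, so
$$\sum_{j\in I}b_jR^j(\pi^*)\ge Y+b(I)V_{h-1}(w).$$
Lemma 1 gives $V_h(w)-V_{h-1}(w)\le B/h$. Since $K/F\le\frac12$, Lemma 5 now yields
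$$\frac Y2\le\frac Bh+\frac{KB}F+K\theta+\frac{2K\zeta FB}\Delta<\frac\Delta{2K}.$$
As $b_{j_n}\ge1/K$, this forces $\Delta_{j_n}(\sigma_n)=0$. The round is greedy by (R1). ∎

### A.5 PROOF OF THEOREM 3

**Part (a).** Let $h\ge2KB/\Delta$. By (R1), a round that is not greedy has $r(b_n,\sigma_n)\ge\Delta/K$. By (6) and Lemma 1 it has $G_n\ge\Delta/(2K)$, so the expected number of such rounds is at most $2KB/\Delta$. Greedy rounds contribute at most $B$ by Lemma 2(b). Hence $R_N^{\max}\le K\bar R_N\le K(2KB/\Delta+B)$.

**Part (b).** The upper bound is Theorem 2(c). For the lower bound, let $J=\{j:C_j\ne\emptyset\}$. For $j\in J$ define
$$Z_{n,j}=b_n(C_j)/b_{n,j},$$
with value $\infty$ if $b_{n,j}=0$. Let $\rho>0$ be the smallest of the probabilities in (R2). Under $\mathbb P_j$, the process $Z_{n,j}$ is a supermartingale with $Z_{1,j}\ge1$. It is unchanged when $\sigma_j^*$ is played, and it is multiplied by at least $\rho$ in any other round.

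Every commitment in $\mathcal S$ is suboptimal either for $j$ or for all of $C_j$. Therefore
$$r(b_n,\sigma_n)\ge\Delta\,b_{n,j}\min\{1,Z_{n,j}\}.\tag{8}$$

*Step 1: the term $N/h$ for large $h$.* Take $\gamma,\theta,h_1$ from Lemma 6 and set
$$\delta=\frac{\gamma^K}{8K},\qquad\gamma'=\frac\delta K,\qquad s=\Big\lceil\frac B{\gamma'\delta}\Big\rceil,\qquad\theta_1=\delta\gamma\theta,\qquad\theta_2=\rho^{s+1}\theta_1.$$
Assume that $h\ge h_1$ and $h>\theta/\gamma'$.

Call $j\in J$ *cleared* from the first round with $Z_{n,j}\le\theta_1/h$ onwards. Call it *suspect* in round $n$ if $b_{n,j}\ge\gamma$ and $b_n(C_j)>\theta/h$. Consider four events.

- $E_1$: some profile is suspect in a round in which it is already cleared.
- $E_2$: $b_{n,k^*}<\gamma'$ for some $n$.
- $E_3$: more than $s$ rounds separate two profiles of belief at least $\gamma'$.
- $E_4$: $k^*\in J$ and $Z_{n,k^*}\ge\theta_2/h$ for all $n$.

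By (4), Lemma 2(c) and Markov's inequality, $\mathbb P(E_2)\le\delta$ and $\mathbb P(E_3)\le\delta$.

For $E_1$, let $\tau_j$ be the first round in which $j$ is both cleared and suspect. In that round $Z_{\tau_j,j}>\theta/h$. Ville's inequality, applied from the clearing time, gives $\mathbb P_j(\tau_j<\infty)\le\theta_1/\theta$. Since the posterior of $j$ at $\tau_j$ is at least $\gamma$,
$$\gamma\,\mathbb P(\tau_j<\infty)\le\mathbb P(\tau_j<\infty,\ k^*=j)\le\delta\gamma/K.$$
Thus $\mathbb P(E_1)\le\delta$.

*Claim. If $k^*=j\in J$ and none of the four events occurs, then there is a round in which $j$ is cleared and some uncleared member of $J$ has belief at least $\gamma$.*

When $j$ is first cleared, $Z_{n,j}$ exceeds $\rho\theta_1/h$. Since $E_4$ fails, it later falls below $\rho^{s+1}\theta_1/h$. So there are more than $s$ rounds in which $j$ is cleared and $\sigma_n\ne\sigma_j^*$. Since $E_3$ fails, one of these rounds separates no two profiles of belief at least $\gamma'$.

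Suppose that no profile is suspect in that round. As $\gamma'\le\gamma$, Lemma 6 gives $\sigma_n=\sigma_i^*$ for $i=j_n$. Since $E_2$ fails, $b_{n,j}\ge\gamma'$, so $\sigma_i^*$ does not separate $i$ and $j$. It is suboptimal for $j$ by (R1). Hence $j\in C_i$ and $b_n(C_i)\ge\gamma'>\theta/h$. This makes $i$ suspect, a contradiction.

Some profile is therefore suspect in that round, and it is uncleared because $E_1$ fails. This proves the claim.

We now show that $\mathbb P(E_4)\ge\delta$. Suppose not. Let $\nu_t$ be the first round in which at least $t$ profiles are cleared and some uncleared member of $J$ has belief at least $\gamma$. Put $p_t=\mathbb P(\nu_t<\infty)$. Then $p_0=1$ and $p_K=0$.

With probability at least $\gamma p_t$, the round $\nu_t$ is finite and $k^*$ is an uncleared member of $J$ in that round. If in addition none of the four events occurs, the claim shows that $\nu_{t+1}$ is finite. Hence
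$$p_{t+1}\ge\gamma p_t-4\delta.$$
Iterating gives $p_K\ge\gamma^K-4K\delta>0$, a contradiction.

Consequently some $j\in J$ has $\mathbb P(E_4,\ k^*=j)\ge\delta/K$. By (8), for every $n$,
$$\mathbb E\,r(b_n,\sigma_n)\ge\frac{\Delta\theta_2}h\,\mathbb P\big(k^*=j,\ Z_{n,j}\ge\theta_2/h\big)\ge\frac{\Delta\theta_2\delta}{Kh}.$$
Summing over $n$ gives $\bar R_N\ge cN/h$.

*Step 2: the finitely many remaining depths.* Fix $h$. Since $r(b_n,\sigma_n)\ge V_1(b_n)$, it suffices to show that $\inf_n\mathbb EV_1(b_n)>0$.

If not, the nonnegative supermartingale $V_1(b_n)$ tends to zero almost surely. So does $r(b_n,\sigma_n)\le V_h(b_n)\le hV_1(b_n)$. Take $j\in J$. Under $\mathbb P_j$ we have $\inf_nb_{n,j}>0$ almost surely by (4), so eventually only $\sigma_j^*$ is played. Then $Z_{n,j}$ is eventually a positive constant, which contradicts (8).

*Step 3: the term $\ln h$.* Take $j\in J$ and $k\in C_j$. Let $T$ count the rounds $n\le N$ with $\sigma_n\ne\sigma_j^*$. Over $N$ rounds,
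$$\mathrm{KL}(\mathbb P_j\|\mathbb P_k)\le\ln(1/\rho)\,\mathbb E_jT\le\ln(1/\rho)\,R_N^j/\Delta.$$
The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Applied to $E=\{T>N/2\}$, it gives
$$R_N^j+R_N^k\ge\tfrac14\Delta N\,\rho^{\,R_N^j/\Delta}.$$
Hence $\bar R_N\ge c\ln N\ge c\ln h$ for all large $N$. For bounded $N$, the quantity $\ln h$ is bounded and $N/h\ge1$, so Steps 1 and 2 suffice. ∎

### A.6 PROOF OF THEOREM 4

The hypothesis gives $49\sqrt{K/h}<\Delta/(4K)$. By Lemma 1, $G_n\to0$ almost surely. With (5), this shows that eventually $r(b_n,\sigma_n)<\Delta/(2K)$. From then on, $\sigma_n=\sigma_i^*$ for every $i$ with $b_{n,i}\ge1/(2K)$. In particular, all but finitely many rounds are greedy.

Suppose that $A_k$ has no decoy. By Lemma 2(b), almost surely under $\mathbb P_k$ only finitely many greedy rounds have positive regret. Dominated convergence gives $R_N^k=o(N)$.

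Suppose instead that $A_j$ is a decoy for $A_k$. By (4), with $\mathbb P_j$-probability at least $\frac12$ the belief in $j$ never falls below $1/(2K)$. So there is a finite history of positive $\mathbb P_j$-probability after which, with positive conditional probability, $\sigma_j^*$ is played forever.

That history has positive $\mathbb P_k$-probability by (R2). The conditional probability is the same under $A_k$, because $\sigma_j^*$ does not separate the two profiles. Since $\Delta_k(\sigma_j^*)>0$, it follows that $R_N^k=\Omega(N)$. ∎
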